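# A 2.85-Approximation for the Minimum Tour Cover with a Compact Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum tour cover problem we are given an undirected graph with nonnegative edge weights, and we seek a lightest closed walk whose vertices form a vertex cover. Könemann, Konjevod, Parekh and Sinha obtained the approximation factor 3, and Nguyen obtained the factor 3.5 with a linear program of linear size. We give a deterministic polynomial-time algorithm with factor 2.85. The guarantee holds against a linear program with $O(|E|^2)$ variables and constraints. The algorithm groups the vertices of a vertex cover into pairs, connects the pairs by a maximum-entropy spanning tree, and detaches some leaves of this tree before correcting parities.

## 1 Introduction

Let $G=(V,E)$ be a connected simple undirected graph with weights $c:E\to\mathbb{Q}_+$. A *tour cover* is a closed walk that visits at least one end of every edge. Its weight counts each edge as often as the walk uses it. The *minimum tour cover problem* asks for a tour cover of least weight, which we denote by OPT.

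Arkin, Halldórsson and Hassin [1] introduced the problem, showed that it is NP-hard, and gave a 5.5-approximation. Könemann, Konjevod, Parekh and Sinha [14] reached the factor 3. They lose a factor 2 in rounding a linear program to a vertex cover, and a factor 3/2 in visiting this cover by Christofides' algorithm [5]. The bound of Karlin, Klein and Oveis Gharan [11] for the traveling salesman problem lowers the product by a minute constant, and we know of no better published factor. Nguyen [17] gave a 3.5-approximation whose linear program has only $O(|E|)$ constraints. It adapts a reduction to edge cover due to Carr et al. [4], and contracts the components of the edge cover.

The related tree cover and edge dominating set problems both have 2-approximations [8, 9]. For tour cover a constant below 2 is not to be expected. Vertex cover reduces to it by making all edges heavy and adding a new vertex with unit edges to all others. Vertex cover is hard to approximate below 2 under the Unique Games Conjecture [13], and a recent preprint [18] announces NP-hardness.

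In this paper we obtain the factor 2.85, deterministically and for arbitrary nonnegative weights. Our linear program is compact, although it is quadratic in size and thus larger than that of [17]. We exploit the fact that, when parities are corrected, half of the fractional solution suffices on every cut except those isolating a single vertex of the cover. We group the vertices of the cover into pairs and connect the pairs by a random tree. If both vertices of a pair receive even degree, their two cuts need no repair. If the pair is a leaf, we can often delete its tree edge and let the parity correction reconnect it. A spectral argument shows that the two savings cannot both be small.

Several ideas are borrowed. The cut constraints and the choice of the vertex cover come from [14], and our pairs play the role of the contracted components in [17]. Bounding parity correction by a fractional solution is due to Wolsey [21]. Maximum-entropy trees, and savings on the cuts that they cross an even number of times, come from [2, 19, 10]. We derandomize as in [12]. Deleting tree edges and including the price of reconnection in the weights used for parity correction is the method of Sebő and van Zuylen [20]; see also Li [15].

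For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$ and $E(S)$ the set of edges inside $S$. We write $x(F)=\sum_{e\in F}x_e$, $c(x)=\sum_e c_ex_e$ and $a^+=\max(a,0)$. For a vertex set $Q$ of even size, a *$Q$-join* is an edge set whose odd-degree vertices are exactly $Q$. We use the following theorem of Edmonds and Johnson [6]. For nonnegative weights, a lightest $Q$-join can be found in polynomial time. Its weight is at most that of any vector $y\ge0$ satisfying $y(\delta(S))\ge1$ whenever $|S\cap Q|$ is odd.

Section 2.1 constructs the pairs and the random tree, and Section 2.2 studies the tree. Section 2.3 turns it into a tour cover. Section 2.4 bounds the weight and removes the randomness.

## 2 A 2.85-Approximation Algorithm

### 2.1 First Three Steps of the Algorithm

For a vertex $r$, consider the linear program $LP(r)$:

$$\min\ c(x)\quad\text{over } x\in\mathbb{R}^E_+\text{ such that}$$

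$$x(\delta(S))\ge2\qquad\text{for all } S\subseteq V\setminus\{r\}\text{ with }E(S)\neq\emptyset,\tag{1}$$

$$x(\delta(u))+x(\delta(v))+x(\delta(s))\ge4\qquad\text{for all triangles } uvs\text{ of }G-r.\tag{2}$$

The edge multiplicities of a tour cover through $r$ are feasible, because the tour visits every set in (1) and two vertices of every triangle. By the max-flow min-cut theorem, (1) says that for each edge $uv$ of $G-r$, the capacities $x$ admit a flow of value 2 from $\{u,v\}$ to $r$. Hence $LP(r)$ has a formulation with $O(|E|^2)$ variables and constraints.

**Step 1.** Solve $LP(r)$ for the two ends $r$ of an arbitrary edge. Keep the vertex $r$ and solution $x$ with the smaller value, so that $c(x)\le\mathrm{OPT}$. Attach new pendant vertices to $r$, by edges with $c_e=0$ and $x_e=2$. In the enlarged graph, let
$$V_+=\{v: x(\delta(v))\ge1\},\qquad V_-=V\setminus V_+ .$$
The number of new vertices is 40000 or 40001, chosen so that $|V_+|$ is even.

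The new vertices serve only to make some error terms small, and they are removed from the final walk. From now on $G$ is the enlarged graph. We call the vertices of $V_+$ *terminals*; they include $r$. For a terminal $v$, define:

- $\sigma_v=x(\delta(v))-1\ge0$;
- $w_v$, the least weight of an edge at $v$;
- $f_v$, the total $x$-value of the edges from $v$ to $V_-$.

For an edge $e=uv$ between terminals, put $\sigma_e=\sigma_u+\sigma_v$.

**Lemma 1.**

(a) *The set $V_+$ is a vertex cover, and $x_e\le\sigma_e/2$ for all $e\in E(V_+)$.*

(b) *Let $S\subseteq V\setminus\{r\}$. If $S$ contains a terminal, then $x(\delta(S))\ge1$. If $S$ contains an edge or two terminals, then $x(\delta(S))\ge2$.*

(c) *If $e=uv\in E(V_+)$ and $\sigma_e\le1$, then $u$ and $v$ have no common neighbor in $V_-$.*

*Proof.* Thanks to the new edges, (1) still holds in the enlarged graph, $x(\delta(\{u,v\}))\ge2$ holds for every edge $uv$, and (2) holds for every triangle. Thus $x(\delta(u))+x(\delta(v))\ge2+2x_{uv}$ for every edge, which gives (a). If $S$ contains an edge, (b) follows from (1). Otherwise it follows from $x(\delta(S))=\sum_{v\in S}x(\delta(v))$. In (c), a common neighbor in $V_-$ would make the left side of (2) smaller than $3+\sigma_e\le4$. ∎

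For $e=uv\in E(V_+)$ let $\mu_e=(w_u+w_v-c_e)^+$. Since $c_e\ge\max(w_u,w_v)$, we have $\mu_e\le\min(w_u,w_v)$. For all other edges let $\mu_e=0$.

An edge $e$ is *eligible* if $\mu_e>0$ and $\sigma_e\le1/2$. In that case $x_e\le1/4$, so each end $v$ of $e$ has another incident edge. Let $g(v,e)$ be a lightest such edge, and let $\Delta(v,e)=c_{g(v,e)}-w_v\ge0$. If $e$ is not eligible, put $\Delta(v,e)=0$. Define modified weights
$$\tilde c_e=1.284\,c_e+0.065\,\mu_e+0.095\sum_{v\in e}\Delta(v,e).\tag{3}$$

**Step 2.** Compute a $V_+$-join of minimum $\tilde c$-weight. Extract from it $N=|V_+|/2$ edge-disjoint paths whose ends partition $V_+$ into *pairs*. Let $P_K$ be the path of the pair $K$.

By Lemma 1(b) and the theorem of Edmonds and Johnson,
$$\sum_K\tilde c(P_K)\le\tilde c(x).\tag{4}$$

A *link* joins two terminals in different pairs. Its *length* is their distance in $(G,c)$. We regard links as edges of a multigraph $H$ whose nodes are the pairs, while remembering the terminals at which each link ends.

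**Lemma 2.** *In polynomial time one can find a nonnegative vector $t$ on the links such that*

- *the links at each terminal have total value 1,*
- *every cut of $H$ has value at least 2, and*
- *the total length of $t$ is at most $c(x)$.*

*Proof.* Give the edges of $G$ capacities $x$. For each pair $K$, add a node $K$ joined to its two terminals by edges of capacity 1. Consider a cut separating two of these nodes. The side avoiding $r$ contains a node $K$ and a set $S\subseteq V$. If $S$ contains $i\in\{0,1,2\}$ terminals of $K$, then $x(\delta(S))\ge i$ by Lemma 1(b), and $2-i$ of the unit edges at $K$ cross the cut. So any two of the new nodes are 2-edge-connected.

Splitting off at a vertex $z$ replaces equal amounts of two edges $az$ and $zb$ by an edge $ab$. Scale the capacities to even integers. By Lovász's theorem [16], any vertex of an Eulerian multigraph can be split off completely without reducing the edge-connectivity between any two other vertices. With capacities this takes polynomial time [7]. Split off all vertices of $V$ in turn, discard loops, and scale back.

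Every edge end at a node $K$ descends from one of its two unit edges, and we regard it as located at the corresponding terminal. No loop is formed at $K$, since $K$ has degree 2 and must retain connectivity 2. So each terminal keeps total value 1. Measure every edge by the distance between the locations of its ends. The initial total length is at most $c(x)$, and by the triangle inequality splitting does not increase it. ∎

For positive edge weights $\lambda$, a *$\lambda$-uniform* spanning tree $T$ is drawn with probability proportional to $\prod_{j\in T}\lambda_j$. Asadpour et al. [2] prove the following. Given a point $z$ of the spanning tree polytope and $\varepsilon>0$, one can compute weights $\lambda$ on the support of $z$ such that $\Pr[j\in T]\le(1+\varepsilon)z_j$ for all $j$. The algorithm is deterministic, and polynomial in the input size and $1/\varepsilon$.

By Lemma 2, $t$ has total value $N$, and value at most $k-1$ inside any set of $k$ pairs with $1\le k<N$. Hence $z=(1-1/N)t$ lies in the spanning tree polytope of $H$.

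**Step 3.** Compute $t$, and restrict $H$ to its support. Compute $\lambda$ for $z=(1-1/N)t$ and $\varepsilon=1/N^2$. Draw a $\lambda$-uniform spanning tree $T$ of $H$.

We have $\Pr[j\in T]\le t_j$, so the expected length of $T$ is at most $c(x)$. Let $X_u$ be the number of links of $T$ at the terminal $u$. The tree has $N-1$ links, so every set $A$ of links satisfies $\mathbb{E}|T\cap A|\ge z(A)-\varepsilon(N-1)$. As $N\ge20000$, this gives
$$1-\eta\le\mathbb{E}X_u\le1,\qquad\text{where }\eta=10^{-4}.\tag{5}$$

Let $\bar T$ be the multigraph consisting of all paths $P_K$ and one shortest path for each link of $T$. It is connected and contains all terminals. The vertices of $V_-$ have even degree in $\bar T$. We call a terminal *odd* or *even* according to its degree in $\bar T$. Thus $u$ is even exactly when $X_u$ is odd.

### 2.2 Analysis of the Tree $T$

Orient the links arbitrarily, and let $b_j$ be the signed incidence vector of link $j$ in $H$. Let $Y$ be the orthogonal projection whose kernel is the weighted cycle space
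$$\Big\{\zeta:\sum_j\sqrt{\lambda_j}\,\zeta_jb_j=0\Big\}.$$
Equivalently, $Y$ is the Gram matrix of the vectors $\sqrt{\lambda_j}\,(L^\dagger)^{1/2}b_j$, where $L^\dagger$ is the pseudoinverse of the weighted Laplacian.

The transfer current theorem [3] states that $\Pr[A\subseteq T]=\det Y_A$, where $Y_A$ is the principal submatrix indexed by $A$. It follows that $\mathbb{E}\,s^{|T\cap A|}=\det(I+(s-1)Y_A)$. So $|T\cap A|$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $Y_A$.

We will apply an elementary estimate to such parameters. Let $p_1\ge p_2\ge\dots\ge0$ have sum $m\le1$. Then
$$\prod_i(1-2p_i)\le\begin{cases}(1-2p_1)\,e^{-2(m-p_1)}\le e^{-2m}&\text{if }p_1\le1/2,\\[2pt]-(2p_1-1)^2&\text{if }p_1\ge1/2.\end{cases}\tag{6}$$
The first line follows from $1-a\le e^{-a}$. The second follows from $\prod_{i\ge2}(1-2p_i)\ge1-2(1-p_1)$.

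Fix a pair $K$, and let $\delta_H(K)$ be its set of links. Let $\xi$ be the unit vector supported on $\delta_H(K)$ with entries $\pm\sqrt{\lambda_j/\lambda(\delta_H(K))}$, signed according to the orientation at $K$. It is orthogonal to the cycle space, so $Y\xi=\xi$ and $Y\succeq\xi\xi^{\mathsf T}$. The eigenvalues of $Y_{\delta_H(K)}$ are therefore
$$1\ge\rho_1\ge\rho_2\ge\cdots,\qquad\text{with}\quad 1-2\eta\le\sum_i\rho_i\le1$$
by (5). We pad lists of eigenvalues with zeros when needed. The probability that $K$ is a leaf of $T$ is
$$q_K=\prod_{i\ge1}(1-\rho_i).$$

We need to know how much this probability can grow when another pair is known to be a leaf. Let $\theta_K$ be the maximum of
$$\Pr\big[K\text{ is a leaf}\ \big|\ T\cap\delta_H(K')=\{j\}\big]$$
over all pairs $K'\ne K$ and links $j$ for which the condition has positive probability.

**Lemma 3.** $\theta_K\le\prod_{i\ge2}(1-\rho_i)$.

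*Proof.* If $j$ joins $K'$ to $K$, then $K$ is not a leaf, since $N>2$. Otherwise the conditional probability is the probability that $K$ is a leaf of a $\lambda$-uniform spanning tree of $H-K'$. Let $\hat Y$ be the projection associated with $H-K'$, and let $A$ be the set of links at $K$ in this graph.

The links of $\delta_H(K)\setminus A$ are parallel in $H$, so their Gram vectors are collinear. Removing them changes the sum of the outer products of the Gram vectors by a matrix of rank at most one. By interlacing, the $i$-th largest eigenvalue of $Y_A$ is at least the $(i+1)$-st largest eigenvalue of $Y_{\delta_H(K)}$, which is $\rho_i$.

The cycle space of $H-K'$ is a subspace of that of $H$, so $\hat Y_A\succeq Y_A$. Hence the eigenvalues $1=\nu_1\ge\nu_2\ge\cdots$ of $\hat Y_A$ satisfy $\nu_i\ge\rho_i$. The probability in question is $\prod_{i\ge2}(1-\nu_i)$, and the claim follows. ∎

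Define
$$\kappa_K=\min\Big\{1,\ \frac1{3\theta_K},\ \frac{0.19}{q_K}\Big\},\qquad\psi_K=\kappa_Kq_K\le0.19,$$
omitting any fraction with denominator zero. Let $\pi_K$ be the probability that both terminals of $K$ are even. The next lemma balances the two savings described in the introduction.

**Lemma 4.** *Every terminal is even with probability at least $0.432$. Every pair $K$ satisfies*
$$\frac{\pi_K}{2}\ge0.1038\qquad\text{and}\qquad\frac{\pi_K}2+\frac{\psi_K}4\ge0.151 .$$

*Proof.* Put $\alpha_u=\mathbb{E}(-1)^{X_u}$. By (5) and (6), $\alpha_u\le e^{-2(1-\eta)}<0.136$. So $u$ is even with probability $(1-\alpha_u)/2\ge0.432$.

Let $K=\{u,v\}$. Let $s$ be the squared norm of the part of $\xi$ on the links at $u$. By symmetry assume $s\ge1/2$, and put $a=2s-1$. Since $Y\succeq\xi\xi^{\mathsf T}$, the largest Bernoulli parameter of $X_u$ is at least $s$, and that of $X_v$ is at least $1-s$. Now (6) gives $\alpha_u\le-a^2$. Either line of (6) gives $\alpha_v\le a\,e^{-1+2\eta}\le0.368\,a$. Therefore
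$$\alpha_u+\alpha_v\le0.368\,a-a^2\le0.034 .$$

Put $h=\prod_i(1-2\rho_i)$, so that $\mathbb{E}(-1)^{X_u+X_v}=-h$. Then
$$\frac{\pi_K}2=\frac{1-\alpha_u-\alpha_v-h}{8}\ge\frac{0.966-h}{8}.$$
By (6), $h\le e^{-2(1-2\eta)}<0.1354$. This proves $\pi_K/2\ge0.1038$.

Next we claim that
$$\psi_K\ge\min\Big\{0.19,\ \frac{1-\rho_1}3\Big\}.$$
This is clear if $\rho_1=1$. Otherwise, concavity of the logarithm gives
$$\sum_{i\ge2}\ln(1-\rho_i)\ge\frac{1-\rho_1}{\rho_1}\ln(1-\rho_1)\ge-1,$$
so $q_K\ge(1-\rho_1)/e>(1-\rho_1)/3$. Also $q_K\ge(1-\rho_1)\theta_K$ by Lemma 3. The claim follows from these two bounds.

Three cases remain.

- If $\rho_1\le0.43$, then $\psi_K=0.19$. So $\pi_K/2+\psi_K/4\ge0.1038+0.0475>0.151$.
- If $0.43<\rho_1\le1/2$, then $\psi_K\ge1/6$, and $h\le0.14\cdot0.37<0.052$ by (6). The sum is at least $0.114+1/24>0.155$.
- If $\rho_1=(1+b)/2$ with $b>0$, then $\psi_K\ge(1-b)/6$, and $h\le-b^2$ by (6). The sum is at least
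$$0.12+\frac{b^2}8+\frac{1-b}{24}\ge0.12+\frac1{24}-\frac1{288}>0.158 .\qquad∎$$

### 2.3 Last Two Steps

Suppose that the pair $K$ is a leaf of $T$. We call the terminal $u\in K$ at which its link ends the *anchor* of $K$, and the other terminal $v$ its *tip*. The opposite end $a$ of the link is its *parent*, and $\gamma_K$ denotes the length of the link. Note that $\gamma_K\ge w_u$. Since $N>2$, the pair containing $a$ is not a leaf.

**Step 4.** Toss an independent coin for each pair $K$, with success probability $\kappa_K$. *Mark* $K$ if all of the following hold:

- its coin succeeds and it is a leaf of $T$;
- $P_K$ is a single eligible edge $e$;
- its anchor $u$ satisfies $\sigma_e+f_u\le3/4$.

A marked pair $K$ with edge $e$ and tip $v$ *points to* a pair $K'$ if $K'$ is marked and contains the other end of $g(v,e)$.

Fix a linear order of the pairs. With one more independent fair coin, let $\prec$ be either this order or its reverse. *Release* each marked pair $K$ that points to no pair, or that points to a pair $K'\prec K$. Obtain $F$ from $\bar T$ by deleting, for every released pair, the shortest path that represents its link.

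Only links of leaves are deleted. So all unreleased pairs, and in particular all parents, lie in one component of $F$, which we call the *core*. Let $Q\subseteq V_+$ be the set of odd-degree vertices of $F$. It contains both terminals of every released pair.

We now build a multigraph $G'$ on $V$, with weights $\hat c$ and values $y$ on its edges.

First define the *repair* of a pair $K$. For each odd terminal $u\in K$, it contains a new copy of a lightest edge at $u$, with value $(1-\sigma_u)^+/2$. There is one exception. If $P_K$ is a single edge $e$ with $\mu_e>0$ and $\sigma_e<1$, and both its ends are odd, then the repair is instead one new copy of $e$ with value $1/2$. Let $\Gamma_K$ be the sum of weight times value over the repair. Parities here refer to $\bar T$, and $\Gamma_K$ is defined whether or not $K$ is released.

The edges of $G'$ are as follows.

1. Every edge $e$ of $G$, except the edges $P_K$ of released pairs, is a *base edge* with value $x_e/2$.
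2. The repair of every unreleased pair is added.
3. For each released pair $K$, with edge $e$, anchor $u$, tip $v$ and parent $a$, three edges are added:
   - an edge $ua$ of weight $\gamma_K$ and value $\big(1+(x_e-\sigma_u)^+\big)/2$;
   - an edge $va$ of weight $\gamma_K+c_e$ and value $x_e/2$;
   - the *tip edge*, a new copy of $g(v,e)$ with value $(1-\sigma_v)/2$.

Base edges and new copies keep their weights from $G$, except for the following surcharges. Let $K$ be released, with anchor $u$. Call a base edge at $u$ *risky for $K$* if its other end lies in $V_-$ or in a marked pair. Each such edge is surcharged by $2\gamma_K$ if $K$ points to a pair, and by $\gamma_K$ otherwise. An edge that is risky for two pairs receives both surcharges.

**Step 5.** Compute a $Q$-join $J$ of minimum $\hat c$-weight in $G'$. In each component of $F+J$ that contains a terminal but not the core, choose a released pair $K$ with least $\gamma_K$, and add two copies of its deleted path. Replace the edges $ua$ and $va$ of item 3 by shortest paths in $G$. Output an Euler tour of the result.

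The result has even degrees, is connected, and contains $V_+$. So the output is a tour cover. Let APX be its weight, and put
$$\Phi=c(F)+\hat c(y).$$

**Lemma 5.** $\hat c(J)\le\hat c(y)$.

*Proof.* We first check that the edges of $G'$ at any $z\in Q$ have total value at least 1.

- If $z$ is the anchor of a released pair with edge $e$, the value is at least $\frac{1+\sigma_z-x_e}2+\frac{1+(x_e-\sigma_z)^+}2\ge1$.
- If $z$ is the tip of such a pair, the value is at least $\frac{1+\sigma_z-x_e}2+\frac{x_e}2+\frac{1-\sigma_z}2=1$.
- Otherwise the base edges give $(1+\sigma_z)/2$. If $z$ is odd in $\bar T$, the repair supplies the rest. If $z$ is even in $\bar T$, then it is the parent of a released pair, whose edge $ua$ supplies at least $1/2$.

Now let $|S\cap Q|$ be odd. Replacing $S$ by its complement if necessary, assume $r\notin S$.

Suppose that $S$ contains an edge of $G$ or two terminals. Then $x(\delta(S))/2\ge1$ by Lemma 1(b). If the edge $e$ of a released pair crosses the cut, so does one of its edges $ua$ and $va$, and both have value at least $x_e/2$. Hence $y(\delta(S))\ge1$.

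Otherwise $S$ is independent in $G$ and contains exactly one terminal $z$, which lies in $Q$. Every edge of $G'$ is a copy of an edge of $G$ or joins two terminals. So all edges at $z$ leave $S$, and again $y(\delta(S))\ge1$. The theorem of Edmonds and Johnson completes the proof. ∎

**Lemma 6.** $\mathrm{APX}\le\Phi$.

*Proof.* Let $Z$ be a component of $F+J$ that contains a terminal but not the core. All its terminals belong to released pairs. By Lemma 5, it suffices to show that the edges of $J$ in $Z$ carry surcharges of at least $2\min\gamma_K$, where the minimum is over the pairs in $Z$.

The anchor of each pair $K$ in $Z$ lies in $Q$, so it meets an edge of $J$. This edge has no end in the core. It is therefore either a base edge risky for $K$, or the tip edge of another pair $K'$ in $Z$. In the second case $K'$ points to $K$, and $K\prec K'$ because $K'$ is released.

Call $K$ *charged* if $J$ contains an edge risky for $K$. By the above, the $\prec$-largest pair $K_1$ in $Z$ is charged. If another pair in $Z$ is also charged, we are done.

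Suppose that $K_1$ is the only charged pair but not the only pair in $Z$. The second largest pair is uncharged, so $K_1$ points to it. The risky edges of $K_1$ then carry the surcharge $2\gamma_{K_1}$, as required.

Finally, suppose that $K_1$ is the only pair in $Z$. Let $u$ be its anchor and $v$ its tip. As $uv$ is not a base edge, $J$ contains a base edge $us$ with $s\in V_-$. Since $s\notin Q$, there is a second edge of $J$ at $s$. Its other end is a terminal of $Z$. New copies of edges are created only at tips and at unreleased terminals, so $G'$ has just one edge between $u$ and $s$. Hence $s$ is adjacent to $v$ in $G$, which contradicts Lemma 1(c). So this case does not occur. ∎

### 2.4 The Approximation Factor

Let $K$ be a marked pair with edge $e$, anchor $u$ and tip $v$. Put $k=x_e+(x_e-\sigma_u)^+$, and note that $k\le1/2$. Let $\beta$ be the $x$-value of the edges other than $e$ that join $u$ to $V_-$ or to a marked pair. Let $m_K=2$ if $K$ points to a pair, and $m_K=1$ otherwise. If $K$ is released, define
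$$D_K=\frac{\gamma_K}2\,\big(-1+k+m_K\beta\big)+\frac{1-\sigma_v}2\,\Delta(v,e).$$
For every unreleased pair put $D_K=0$. We claim that
$$\Phi=\operatorname{length}(T)+\frac{c(x)}2+\sum_K\big(c(P_K)+\Gamma_K+D_K\big).\tag{7}$$

To see this, consider a released pair. Deleting its link saves $\gamma_K$. Its edges $ua$ and $va$ cost $\gamma_K(1+k)/2+c_ex_e/2$, and the last term takes the place of its missing base edge. Its surcharges cost $m_K\gamma_K\beta/2$. Only its tip is odd in $\bar T$, so $\Gamma_K=(1-\sigma_v)w_v/2$, and its tip edge costs $\Gamma_K+(1-\sigma_v)\Delta(v,e)/2$. Adding these terms gives (7).

**Lemma 7.** *Every pair $K=\{u,v\}$ satisfies*
$$c(P_K)+\mathbb{E}[\Gamma_K+D_K]\le\tilde c(P_K)+0.064\,(w_uf_u+w_vf_v).$$

*Proof.* Suppose first that $P_K$ is not a single edge $e$ with $\mu_e>0$ and $\sigma_e<1$. Then $D_K=0$. By Lemma 4, each terminal is odd with probability at most $0.568$, so
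$$\mathbb{E}\Gamma_K\le0.284\,\big((1-\sigma_u)^+w_u+(1-\sigma_v)^+w_v\big).$$
If $P_K$ has at least two edges, or is an edge with $\mu_e=0$, then $w_u+w_v\le c(P_K)$. If it is an edge with $\sigma_e\ge1$, then $(1-\sigma_u)^++(1-\sigma_v)^+\le1$. In each case $\mathbb{E}\Gamma_K\le0.284\,c(P_K)$, which suffices by (3).

Now let $P_K$ be a single edge $e$ with $\mu=\mu_e>0$ and $\sigma=\sigma_e<1$. Write $\pi=\pi_K$ and $\psi=\psi_K$.

*The repair.* Let $o_u$ be the probability that $u$ is odd and $v$ is even, and define $o_v$ symmetrically. By Lemma 4, $o_u,o_v\ge0.432-\pi$. Using $w_u,w_v\ge\mu$ and $(c_e-w_u)+(c_e-w_v)=c_e-\mu$, we obtain
$$\begin{aligned}2\,\mathbb{E}\Gamma_K&=(1-\pi)c_e-\sum_{z\in K}o_z\,\big(c_e-w_z+\sigma_zw_z\big)\\&\le(1-\pi)c_e-(0.432-\pi)(c_e-\mu+\sigma\mu).\end{aligned}$$
Equivalently,
$$\mathbb{E}\Gamma_K\le0.284\,c_e+\mu(1-\sigma)\Big(0.216-\frac\pi2\Big).\tag{8}$$
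If $\sigma>1/2$, then $D_K=0$ and the last term of (8) is at most $0.057\mu$ by Lemma 4. The lemma follows in this case. So assume from now on that $e$ is eligible.

*The release.* Fix a link $j$ at $u$. Condition on the event $\mathcal A$ that $T\cap\delta_H(K)=\{j\}$ and that the coin of $K$ succeeds, assuming it has positive probability. We show that
$$\mathbb{E}[D_K\mid\mathcal A]\le-\frac\mu4+\frac\mu3(\sigma+f_u)+\frac{\Delta(v,e)}2.\tag{9}$$
If $\sigma+f_u>3/4$, then $K$ is not marked, so the left side is zero and the right side is positive.

Otherwise $K$ is marked. Every other pair $K'$ is marked with conditional probability at most $\kappa_{K'}\theta_{K'}\le1/3$. Hence
$$\mathbb{E}[\beta\mid\mathcal A]\le f_u+\frac{1+\sigma_u-x_e-f_u}3,$$
and $K$ points to a pair with conditional probability at most $1/3$.

Given the tree and all marks, $K$ is released with probability $1/m_K$. This cancels the factor $m_K$ in $D_K$. It also shows that, given $\mathcal A$, the pair is released with probability at least $5/6$. Therefore
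$$\mathbb{E}[D_K\mid\mathcal A]\le\frac{\gamma_K}2\Big(-\frac12+\frac56k+\frac{\sigma_u-x_e}3+\frac23f_u\Big)+\frac{\Delta(v,e)}2 .$$
The quantity $\frac56k+\frac13(\sigma_u-x_e)$ equals $\frac12x_e+\frac13\sigma_u$ if $\sigma_u\ge x_e$, and equals $\frac43x_e-\frac12\sigma_u$ otherwise. Since $x_e\le\sigma/2$, it is at most $\frac23\sigma$ in both cases. So the expression in parentheses is at most $-\frac12+\frac23(\sigma+f_u)$, which is nonpositive. As $\gamma_K\ge w_u\ge\mu$, inequality (9) follows.

The same bound, with $u$ and $v$ exchanged, holds for links at $v$. The events $\mathcal A$ are disjoint and have total probability $\psi\le0.19$, and $D_K=0$ outside them. Thus
$$\mathbb{E}D_K\le\psi\mu\Big(\frac\sigma3-\frac14\Big)+0.064\,(w_uf_u+w_vf_v)+0.095\,\big(\Delta(u,e)+\Delta(v,e)\big).$$
When we add (8), the coefficient of $\mu$ becomes
$$(1-\sigma)\Big(0.216-\frac\pi2-\frac\psi4\Big)+\sigma\,\frac\psi{12}.$$
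By Lemma 4 this is at most $0.065$. Comparison with (3) completes the proof. ∎

**Theorem 1.** $\mathbb{E}\Phi\le2.849\,c(x)$.

*Proof.* Combining (4), (7) and Lemma 7 gives
$$\mathbb{E}\Phi\le\tfrac32\,c(x)+\tilde c(x)+0.064\sum_{v\in V_+}w_vf_v .\tag{10}$$

We first bound the terms of $\tilde c(x)$ that involve $\Delta$. If $\Delta(v,e)>0$, then $e$ is the unique lightest edge at $v$, and $x_e\le1/4$. The other edges at $v$ then have total value at least $3/4\ge3x_e$, and each weighs at least $w_v+\Delta(v,e)$. So every terminal $v$ satisfies
$$\sum_{e\in\delta(v)}x_e\,\Delta(v,e)\le\frac13\sum_{e\in\delta(v)}x_e\,(c_e-w_v).$$
Substituting this into (10) yields $\mathbb{E}\Phi\le\sum_ex_e\,(2.784\,c_e+R_e)$, where
$$R_e=\begin{cases}0.065\,\mu_e+0.032\,(2c_e-w_u-w_v)&\text{if }e=uv\text{ with }u,v\in V_+,\\0.064\,w_u+0.032\,(c_e-w_u)&\text{if }e=us\text{ with }u\in V_+,\ s\in V_-.\end{cases}$$
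In the first line, $2c_e-w_u-w_v$ equals $c_e-\mu_e$ if $\mu_e>0$, and is at most $2c_e$ if $\mu_e=0$. In the second line, $0\le w_u\le c_e$. Hence $R_e\le0.065\,c_e$ for every edge, and the theorem follows. ∎

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given a connected undirected graph with nonnegative rational edge weights, finds a tour cover of weight*
$$\mathrm{APX}\le2.85\,c(x)\le2.85\times\mathrm{OPT},$$
*where $x$ is the solution of the compact linear program in Step 1.*

*Proof.* All steps run in polynomial time. In particular, the numbers $q_K$ and $\theta_K$ are computed by the matrix-tree theorem. The only random choices are the tree $T$ and the coins of Step 4. We fix them by the method of conditional expectations, as in [12].

Expand each $D_K$ in (7) over the possible links of $K$ and over the edges that contribute to $\beta$. This writes $\Phi$ as a sum of polynomially many terms. Each term depends only on

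- the coin for $\prec$,
- the presence of at most one specified link in $T$, and
- the coins of at most three pairs and the numbers $X_z$ of their terminals.

The joint distribution of a constant number of counts $|T\cap A|$ can be computed in polynomial time. Indeed, the matrix-tree theorem expresses its generating polynomial as a normalized determinant in a constant number of variables, and the coefficients are found by interpolation. The same holds after conditioning on the presence or absence of links, which amounts to contracting or deleting them.

We can therefore fix the links and the coins one at a time without increasing the conditional expectation of $\Phi$. By Theorem 1, the resulting outcome has $\Phi\le2.849\,c(x)$. Lemma 6 holds for every outcome, so Step 5 returns a tour cover of at most this weight. ∎
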